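# Tight Lower Bounds on Linear Formulations of Dynamic Pricing with Elastic Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the deterministic additive pricing model of Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan, the price in each of $T$ periods changes the number of customers by one of $k$ given amounts. They solve the problem as a longest path problem in a graph with $O(kT^k)$ arcs. We show that the exponent $k$ cannot be lowered by any exact linear program in which the per-customer revenues enter only the objective, and do so affinely.

For every fixed $k\ge 3$ we construct markets, in which every price loses customers, where such a program needs $T^{k-o(1)}$ inequalities. For $k=2$ the bound is $\Omega(T^2)$. These bounds use no complexity assumption, and they carry over to dynamic programs with a fixed $(\max,+)$ recursion. For unrestricted algorithms, we prove that the problem is W[1]-hard with parameter $k$.

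## 1 Introduction

A seller whose prices affect the future customer base has to weigh current revenue against later demand. Grigoriev et al. [7] proved that the additive version of this problem is weakly NP-hard, but solvable in $O(kT^k)$ time when a price can have only $k$ different effects. Their algorithm records, for every period, how often each effect has occurred so far. Since the customer base is a single number, one may hope for a much smaller recursion or linear program. We show that, in the worst case, neither exists if its structure must be independent of the revenues.

**Problem definition.** A *market* consists of a horizon $T$, an initial number of customers $C_0$, and integer *levels of change* $\Delta_1>\dots>\Delta_k$. In period $t\in\{0,\dots,T-1\}$, breakpoints divide the prices into $k$ intervals, and a price in interval $i$ gives $C_{t+1}=C_t+\Delta_i$. The number of customers must stay non-negative, which will be automatic in our markets.

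Let $p_{i,t}$ be the best expected revenue per customer in interval $i$ of period $t$. As in [7], these values are taken as given. A *plan* $\sigma\in\{1,\dots,k\}^T$ earns
$$R_p(\sigma)=\sum_{t}p_{\sigma_t,t}\,C_t ,$$
and we seek $\mathrm{OPT}(p)=\max_\sigma R_p(\sigma)$. We call $p$ a *table* if
$$p_{1,t}\ge1\quad\text{and}\quad p_{i+1,t}\ge p_{i,t}+1\qquad\text{for all } i<k \text{ and all } t. \tag{1}$$
Every table occurs in the model of [7]: take breakpoints $p_{1,t},\dots,p_{k-1,t}$ and reservation prices uniform on $[p_{k,t},p_{k,t}+1]$.

A *formulation* of a market consists of a polyhedron $\Omega$ and an objective $\varphi_p(y)=\langle c(p),y\rangle+c_0(p)$, with $c$ and $c_0$ affine in $p$, such that
$$\max_{y\in\Omega}\varphi_p(y)=\mathrm{OPT}(p)\qquad\text{for every table }p .$$
Its *size* is the number of inequalities describing $\Omega$. Variables and equations are not counted, and the formulation may depend on the market in any way. The unit flows in the graph of [7, Section 2.5] give a formulation of size $O(kT^k)$.

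**Previous work.** The hardness proof in [7] uses a number of levels that grows linearly with $T$, so it leaves the dependence on $k$ open. The closest result on such a parameter that we know is due to Heeger and Hermelin [8]. They prove that minimizing the weighted number of tardy jobs is W[1]-hard in the number $k$ of processing times. They also exclude time $n^{o(k/\log k)}$ under the Exponential Time Hypothesis. That hypothesis has recently been reported false, see [13], which gives a reason to look for unconditional bounds.

Martin, Rardin and Campbell [12] turn dynamic programs into linear programs, and Jukna [10] surveys lower bounds for $(\max,+)$ recursions. Lower bounds for linear programs rest on the factorization method of Yannakakis [15]. Superpolynomial bounds are known for the traveling salesman polytope [4] and for knapsack polytopes [14], and parameterized bounds for independent sets appear in [6]. These results do not give the exponent for a fixed number of levels.

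We borrow three further ideas. Kwan, Sauermann and Zhao [11] obtain matrices of small rank and almost full non-negative rank from polynomials that vanish on an arithmetic progression. Section 3.3 builds a version of their idea that respects a linear order. Its analysis uses the modular argument of Frankl and Wilson [5], in the polynomial form of [2]. In Section 3.4, copies of a number are forced to agree by Behrend's convexity argument [3], which was used for a similar purpose in [1].

**Our contribution.** For every fixed $k\ge2$, we show that the worst-case size of a smallest formulation is $T^{k-o(1)}$ (Theorems 1 and 2). The same holds for the number of operations of a fixed $(\max,+)$ recursion (Corollary 1). Within these classes, the algorithm of [7] is therefore optimal up to a factor $T^{o(1)}$.

The bounds concern exact optimization, and the hard markets have large numbers and only negative levels of change. They do not cover algorithms that adapt their structure to the table. For those we prove a weaker statement: unless FPT = W[1], no algorithm runs in time $f(k)$ times a polynomial in the input length (Theorem 3).

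## 2 Formulations and quadratic costs

This section shows that tables can impose quadratic costs of either sign on the customer trajectory. From this we derive a criterion for lower bounds and apply it to $k=2$.

### 2.1 From costs to tables

Fix distinct positive integers $d_1,\dots,d_{k-1}$. A *script* is a sequence of *moves* $\delta_0,\dots,\delta_{T-2}$, each of the form $\pm d_j$. A vector $z\in\{0,1\}^{T-1}$ says which moves are taken, and defines the *states* $x_t=\sum_{s<t}\delta_sz_s$. It is a *run* if $x_{T-1}=0$. A function is *admissible* if it has the form
$$f(z)=c+\sum_t w_tz_t+\sum_t\mu_tx_t^2 ,$$
with coefficients of arbitrary sign. In particular, $x_t$ is admissible, and so is
$$z_tx_t=\frac{x_{t+1}^2-x_t^2-\delta_t^2z_t}{2\delta_t}.$$
We write $\min f$ for the minimum over all runs.

Let $b_1>\dots>b_k=0$ list the numbers $0,d_1,\dots,d_{k-1}$. For an integer $E>b_1$, let $\mathcal M_E$ be the market with
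$$C_0=(T+1)E,\qquad \Delta_i=b_i-E .$$
All its levels are negative and all its plans are feasible.

We encode a vector $z$ by a plan $\sigma$ as follows. If $\delta_t=d_j$, then $b_{\sigma_t}=d_jz_t$. If $\delta_t=-d_j$, then $b_{\sigma_t}=d_j(1-z_t)$. Finally, $\sigma_{T-1}=k$. The revenue of this plan is written $R_p(z)$.

**Lemma 1.** *For every admissible $f$ there is a constant $c_f$ such that, for all sufficiently large $E$, some table $p$ satisfies in $\mathcal M_E$*
$$\bigl|\mathrm{OPT}(p)-R_p(z)-E\,(f(z)-\min f)\bigr|\le c_f\qquad\text{for every run } z.$$

*Proof.* For large $\Lambda$, the minimum of $f+\Lambda x_{T-1}^2$ over all binary vectors is $\min f$. Put $y_t=\sum_{s<t}b_{\sigma_s}$. On encoding plans, $x_t-y_t$ is independent of $z$. Using
$$y_t^2=\sum_{s<t}(2b_{\sigma_s}y_s+b_{\sigma_s}^2),$$
we can therefore write $f+\Lambda x_{T-1}^2$ as
$$\hat f(\sigma)=c'+\sum_{t=0}^{T-1}\bigl(w_{\sigma_t,t}+\lambda_tb_{\sigma_t}y_t\bigr).$$
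Here $\lambda_t=2\Lambda+2\sum_{s>t}\mu_s$ for $t\le T-2$, and $\lambda_{T-1}=0$.

Set $w_{i,T-1}=2(k-i)$. In every earlier period, give a very large $w_{i,t}$ to each level that encodes neither value of $z_t$. Then $\hat f$ is defined on all plans, and its minimum is $\min f$.

Let $h_t=T+1-t$, so that $C_t=h_tE+y_t$. Put $\alpha_0=1$ and $\alpha_t=\lambda_{t-1}h_{t-1}-\lambda_th_t$ for $t\ge1$. For large $\Lambda$, all $\alpha_t$ are positive, and so are $\lambda_0,\dots,\lambda_{T-2}$. Define
$$p_{i,t}=\alpha_tE^2-\lambda_tb_iE-w_{i,t}/h_t .$$
For large $E$ this satisfies (1). In the last period, consecutive entries differ by exactly one.

Since $\sum_{s>t}\alpha_s=\lambda_th_t$, we have $\sum_t\alpha_ty_t=\sum_t\lambda_th_tb_{\sigma_t}$. Hence the terms of order $E^2$ in the revenue cancel, leaving
$$R_p(\sigma)=E^3\sum_t\alpha_th_t-E\bigl(\hat f(\sigma)-c'\bigr)-\sum_t w_{\sigma_t,t}\,y_t/h_t .$$
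The last sum is bounded independently of $E$, and the lemma follows. □

A set $Z$ of runs is a *face* if it is the zero set of an admissible function $f$ that is non-negative on all runs. We will often use the following observation.

> (∗) Let $g$ be admissible and non-negative on $Z$. For large $K$, the function $g+Kf$ equals $g$ on $Z$ and is positive on all other runs. In particular, $\{z\in Z: g(z)=0\}$ is a face.

We call a function *admissible on $Z$* if it agrees on $Z$ with an admissible function.

### 2.2 A criterion for lower bounds

The next lemma adapts the factorization argument of [15].

**Lemma 2.** *If a market has a formulation of size $s$, then the matrix with entries $\mathrm{OPT}(p)-R_p(\sigma)$, indexed by tables and feasible plans, is a sum of $s+kT+1$ non-negative matrices of rank at most one.*

*Proof.* The slacks $\tau_1,\dots,\tau_{kT}$ of (1) parametrize the tables by the non-negative orthant. For a fixed plan $\sigma$, write
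$$\varphi_p(y)-R_p(\sigma)=e_0(y)+\sum_{j=1}^{kT}\tau_je_j(y),$$
where the $e_j$ are affine in $y$.

We claim that some $y_\sigma\in\Omega$ has $e_j(y_\sigma)\ge0$ for all $j\ge0$. Otherwise the polyhedron $e(\Omega)$ is strictly separated from the non-negative orthant. So some $\nu\ge0$ satisfies $\langle\nu,e(y)\rangle\le-1$ on $\Omega$. The function $e_0$ is bounded above on $\Omega$, as it belongs to the table $\tau=0$. For large $K$, the function
$$\frac{e_0+K\langle\nu,e\rangle}{1+K\nu_0}$$
thus has a negative maximum on $\Omega$. But it equals $\varphi_p-R_p(\sigma)$ for some table $p$, contradicting $\mathrm{OPT}(p)\ge R_p(\sigma)$.

By linear programming duality, $\mathrm{OPT}(p)-\varphi_p(y)$ is a non-negative combination of the $s$ slacks of $y\in\Omega$, with coefficients depending only on $p$. Evaluating at $y_\sigma$ and adding $e_0(y_\sigma)+\sum_j\tau_je_j(y_\sigma)$ gives the decomposition. □

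**Lemma 3.** *Let $z^1,\dots,z^n$ be runs in a face $Z$. Let $f_1,\dots,f_n$ be admissible on $Z$, each with minimum $0$ on $Z$, and let $f_i(z^i)=1$. Say that $i$ and $j$ conflict if $f_i(z^j)f_j(z^i)=0$. Suppose that every conflict-free set has at most $\omega$ elements.*

*Then, for every $T$ larger than the length of the script, there is a market with horizon $T$ and $k$ negative levels whose formulations all have size at least $n/\omega-kT-1$.*

*Proof.* Append moves until the script has length $T-1$. The runs that take none of them form a face, so by (∗) the set $Z$ remains a face. Again by (∗), we may assume that each $f_i$ is admissible with $\min f_i=0$.

Apply Lemma 1 to all $f_i$ with a common $E$, obtaining tables $p^i$. As $E\to\infty$,
$$S_{ij}:=\frac{\mathrm{OPT}(p^i)-R_{p^i}(z^j)}{E}\ \longrightarrow\ f_i(z^j).$$
Fix $E$ so large that $S_{ii}\ge1/2$ for all $i$, and $S_{ij}S_{ji}<1/(4n^2)$ for all conflicting pairs.

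Suppose that $S$ is a sum of $\rho\le n$ non-negative matrices of rank one. Assign each $i$ to a summand whose entry $(i,i)$ is at least $1/(2n)$. If $i$ and $j$ are assigned to the same summand $Q$, then
$$S_{ij}S_{ji}\ge Q_{ij}Q_{ji}=Q_{ii}Q_{jj}\ge\frac1{4n^2},$$
so they do not conflict. Therefore $\rho\ge n/\omega$, and Lemma 2 completes the proof. □

### 2.3 Two levels of change

We write $[\cdot]$ for the indicator of a statement and $y^+=\max\{y,0\}$.

**Theorem 1.** *There are markets with two negative levels of change whose formulations all have size $\Omega(T^2)$.*

*Proof.* Let $N=\lfloor (T-2)/3\rfloor\ge2$. The script has $N$ moves $+1$, then $N$ further moves $+1$ called *probes*, and then $N+1$ moves $-1$. For $a\in\{1,\dots,N\}$ and a probe $t$, let $z^{a,t}$ take the first $a$ moves, probe $t$, and $a+1$ negative moves. Define
$$f_{a,t}(z)=\sum_{s<a-1}(1-z_s)+z_t(x_t-a+1).$$
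The sum is at least $(a-1-x_t)^+$, so $f_{a,t}\ge0$ on all runs. Moreover,
$$f_{a,t}(z^{a',t'})=(a-1-a')^++[t=t']\,(a'-a+1).$$
This equals $1$ if $(a',t')=(a,t)$. It vanishes if $t'\ne t$ and $a'\ge a$, and also if $t'=t$ and $a'<a$. So any two distinct pairs conflict, and Lemma 3 applies with $n=N^2$ and $\omega=1$. □

## 3 Three or more levels of change

Let $k\ge3$. We want to repeat the last proof with about $T^{k-1}$ possible states at the probes. The obstacle is that the admissible functions form a space of dimension $O(T)$, which cannot contain that many independent threshold functions.

We will replace the thresholds by polynomials of low degree in the bits of the state. These are exact only along the edges of a certain graph, but that graph has no large independent set. Sections 3.1 and 3.2 provide the means to make polynomials admissible, and Section 3.3 constructs the graph.

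### 3.1 Reading the state

Fix an integer $q\ge2$, and put $q_1=q$ and $q_j=q+1$ for $j\ge2$. A *block* is a sequence of identical moves. Given a list of blocks, let $U$ be $q+1$ times their total length. A *checkpoint* consists of two halves: $2U$ moves $+d_1$, followed by $2U$ moves $-d_1$.

Form a script by placing a checkpoint before the first block and after every block. Let $M-1$ be its length, and choose
$$G=16M^{k-1},\qquad d_1=qG,\qquad d_j=(q+1)G+M^{k-1-j}\quad(2\le j\le k-1).$$

At any moment, the *counter* $n_j$ is the number of moves $+d_j$ taken so far, minus the number of moves $-d_j$. The state is
$$x=Gu+v,\qquad\text{where}\quad u=\sum_jq_jn_j,\quad v=\sum_{j\ge2}M^{k-1-j}n_j .$$
We have $|n_j|<M$ and $|v|\le M^{k-2}$. Hence $x=0$ holds only if all counters are zero.

**Lemma 4.** *There is a face $Z_0$ with the following properties.*

1. *On $Z_0$, every checkpoint restores the counters.*
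2. *Every choice of block moves that ends with all counters zero extends to a run in $Z_0$.*
3. *Every function of the value of $u$ on entering a given checkpoint is admissible on $Z_0$.*

*Proof.* Number the entrances and exits of the checkpoints $1,\dots,n$ in order of time, and call them *stations*. Note that $n\le M$. Let $X_i$ and $u_i$ be the values of $x$ and $u$ at station $i$. Let $Y_i+U$ be the number of moves taken in the adjacent half of the checkpoint. Our aim is to force $Y_i=u_i$.

All moves between stations $i$ and $i+1$ are $\pm d_j$ for a single $j$. Put $P_i=d_j/q_j$ for this $j$, and put $P_0=P_n=G$. Then $G\le P_i\le G+M^{k-3}$, and $x-P_iu$ is constant between stations $i$ and $i+1$. Consider
$$\Phi=\sum_{i=1}^n\Bigl(i\,(X_i-P_iY_i)^2-(i-1)(X_i-P_{i-1}Y_i)^2\Bigr).$$
If $Y_i=u_i$ for all $i$, the sum telescopes to $n(X_n-Gu_n)^2$, which is zero on a run.

In general, let $\epsilon_i=u_i-Y_i$. Both expressions squared in term $i$ differ from $G\epsilon_i$ by at most $2M^{k-2}=G/(8M)$. So term $i$ is at least
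$$G^2\Bigl(\epsilon_i^2-\frac{|\epsilon_i|}2\Bigr)-\frac{G^2}{64M}.$$
If some integer $\epsilon_i$ is non-zero, it follows that $\Phi\ge G^2/2-G^2/64>0$.

To make $\Phi$ admissible, use the identity
$$(X-PY)^2=\Bigl(1+\frac P{d_1}\Bigr)X^2-\frac P{d_1}(X+d_1Y)^2+P(P+d_1)Y^2 .$$
Here $X_i+d_1Y_i$ is the state in the middle of the checkpoint minus $d_1U$, so its square is admissible. Thus $\Phi$ is an admissible function plus $\sum_i\gamma_iY_i^2$, where
$$\gamma_i=iP_i(P_i+d_1)-(i-1)P_{i-1}(P_{i-1}+d_1).$$
Any two of the numbers $P_i(P_i+d_1)$ have ratio at most $(1+1/(16M^2))^2<1+1/M$. Hence $\gamma_i>0$.

For binary $\zeta_1,\zeta_2,\dots$ with sum $y$, we have
$$\sum_\ell(2\ell-1)\zeta_\ell\ge y^2, \tag{2}$$
with equality exactly when the ones come first. Apply this to the decisions $\zeta_\ell$ in the half adjacent to station $i$. In $Y_i^2=y^2-2Uy+U^2$, replace $y^2$ by the left side of (2).

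The result is an admissible function that is non-negative on runs. Its zero set $Z_0$ consists of the runs that take exactly the first $u_i+U$ moves in the half adjacent to each station $i$.

If $i$ is an entrance, then on $Z_0$ we have $u_{i+1}=u_i+q(u_i-u_{i+1})$. So $u_{i+1}=u_i$, both halves take equally many moves, and property 1 holds. Property 2 holds because the block moves keep $|u|\le U$. Property 3 holds because $\zeta_\ell=[u_i\ge\ell-U]$ on $Z_0$. □

### 3.2 Following a path

Consider a graph with $L$ layers and edges between consecutive layers. The vertices in each layer are named by numbers from $\{0,\dots,W-1\}$. Each vertex has a *label* in $\{-N,\dots,N\}^{k-1}$. One layer is *marked*. Both the marked layer and the last layer, which may coincide, consist of the single vertex $0$.

A path through all layers is *balanced* if its labels sum to zero. With $q=2W$, define
$$\mathrm{val}(\xi)=q\Bigl((q+1)G\xi_1+\sum_{j\ge2}M^{k-1-j}\xi_j\Bigr).$$
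This linear function is strictly increasing in the lexicographic order on $\{0,\dots,M-1\}^{k-1}$.

**Lemma 5.** *There are a script of length $O(k^3L^2W^2N)$, with $N$ of its moves designated as probes, and a face $Z$, such that the following hold.*

1. *Every run in $Z$ determines a balanced path and takes exactly one probe. Every combination of a balanced path and a probe occurs.*
2. *The state just before the probe taken is $\mathrm{val}(\xi)$, where $\xi$ is the sum of the labels up to the marked layer.*
3. *For each vertex, the indicator that the path visits it is admissible on $Z$.*

*Proof.* We use the construction of Section 3.1, and define two *registers*
$$A=n_1\bmod(q+1),\qquad B=\sum_{j\ge2}n_j\bmod q .$$
Both are functions of $u$, because $A\equiv-u\pmod{q+1}$ and $B\equiv u\pmod q$. We impose two kinds of conditions. Each is the zero set of a function that is admissible and non-negative on $Z_0$.

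A *test* requires $(A,B)$ to lie in a given set at a checkpoint. The indicator of its failure is admissible on $Z_0$ by Lemma 4.

A *controlled block* of moves $\pm d_j$ requires that exactly the first $\gamma$ moves be taken. Here $\gamma$ is a given function of $B$ if $j=1$, and of $A$ if $j\ge2$. This register does not change within the block. If $y$ moves are taken, then
$$\gamma y=\pm(\gamma u_{\rm after}-\gamma u_{\rm before})/q_j$$
is therefore a difference of functions of $u$ at two checkpoints. So $\sum_\ell(2\ell-1)\zeta_\ell-2\gamma y+\gamma^2$ is admissible on $Z_0$, where the $\zeta_\ell$ are the decisions in the block. By (2) it is at least $(y-\gamma)^2$, and it vanishes exactly when the requirement holds.

For each layer in turn, the script has three steps.

- A block of $W$ moves $+d_1$ and a block of $W$ moves $-d_1$. We then test that $A$ is a vertex of this layer. Except in the first layer, we also test that it is adjacent to vertex $B$ of the previous layer.
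- A block of $W$ moves $+d_2$ and a block of $W$ moves $-d_2$. We then test that $B=A$.
- Controlled blocks that add the vector
$$\mathbf n(\xi)=\Bigl((q+1)\bigl(\xi_1-\textstyle\sum_{j\ge2}\xi_j\bigr),\ q\xi_2,\dots,q\xi_{k-1}\Bigr)$$
to the counters, where $\xi$ is the label of the vertex held in the registers. One block of length $2kqN$ for each counter and each sign suffices. Each of these blocks restores both registers.

Since $q=2W$, a register cannot wrap around in the first two steps and still pass its test. By induction, after a layer in which vertex $a$ is chosen, the counters equal
$$\mathbf n(\xi)+(a,a,0,\dots,0),$$
where $\xi$ is now the sum of all labels so far. The linear map $\mathbf n$ is injective, so the counters end at zero exactly when the path is balanced. After the marked layer, the state is $\mathrm{val}(\xi)$.

Directly after the marked layer, insert a block of $N$ probes $+d_1$ and test that $A=1$. Then insert a block with one move $-d_1$ and test that $A=0$.

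By (∗), all tests and controlled blocks together define a face. On it, the number of probes taken is $1$ modulo $q+1$, and hence at least one. By (∗) again, the runs in this face that take exactly one probe form a face $Z$. On $Z$ the two inserted blocks cancel, so the induction above is unaffected. Properties 1–3 now follow from Lemma 4.

There are $O(kL)$ blocks, each of length $O(kWN)$. Hence $U=O(k^2LW^2N)$, which gives the stated length. □

### 3.3 Comparing strings by polynomials

From here to the end of Section 3, $k$ is fixed and implicit constants may depend on it. Let $g$ be a large integer and $r=(k-1)g^8$. Strings in $\{0,1\}^r$ are ordered lexicographically. The *closed neighborhood* of a vertex consists of the vertex and its neighbors.

**Lemma 6.** *There is a graph $\Gamma$ on $\{0,1\}^r$ with the following properties.*

1. *Every independent set has at most $2^{O(g^6\log g)}$ elements.*
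2. *For each string $a$ there are real polynomials $e_a$ and $c_a$ of degree $O(g^6)$ such that the following holds on $\{0,1\}^r$. The polynomial $e_a$ is non-negative and vanishes exactly on the closed neighborhood of $a$. On that neighborhood, $c_a(a')=[a'<a]$.*

*Proof.* Cut each string $a$ into $m=g^2$ consecutive segments $a_{(1)},\dots,a_{(m)}$ of equal length. By the prime number theorem, we can choose distinct primes $\pi_1,\dots,\pi_m\in(\sqrt r,2\sqrt r]$. Let $h(a,a')$ be the Hamming distance, which has degree one in $a'$. Join two distinct strings if $\pi_j$ divides $h(a,a')$, where $j$ is the first segment in which they differ.

For property 1, take an independent set and fix a value of the first $j-1$ segments. For each value of segment $j$ that follows this prefix in the set, select one such string. No distance between two selected strings is divisible by $\pi_j$. Over $\mathbb F_{\pi_j}$, the function
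$$1-h(a,\cdot)^{\pi_j-1}$$
is therefore $1$ at a selected string $a$ and $0$ at all other selected strings.

These functions are linearly independent polynomials of degree less than $\pi_j$, so there are at most $(r+1)^{\pi_j}$ of them. This bounds the number of ways to extend any prefix by one segment. The independent set thus has at most
$$\prod_j(r+1)^{\pi_j}=2^{O(g^6\log g)}$$
elements.

For property 2, let $H$ consist of $0$ and all positive multiples of $\pi_1,\dots,\pi_m$ up to $r$. Then $|H|\le m\sqrt r+1$. The product of two of the primes exceeds $r$, so each non-zero $\eta\in H$ is divisible by exactly one of them, say $\pi_{j(\eta)}$. Let $\ell_\eta$ be the Lagrange polynomial that is $1$ at $\eta$ and $0$ on the rest of $H$. Writing $h=h(a,a')$, put
$$e_a(a')=\prod_{\eta\in H}(h-\eta)^2+\sum_{\eta\in H\setminus\{0\}}\ell_\eta(h)^2\Bigl([a'_{(j(\eta))}=a_{(j(\eta))}]+\sum_{i<j(\eta)}[a'_{(i)}\ne a_{(i)}]\Bigr),$$
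$$c_a(a')=\sum_{\eta\in H\setminus\{0\}}\ell_\eta(h)\,[a'_{(j(\eta))}<a_{(j(\eta))}] .$$
Each indicator depends on only $r/m$ bits. Both polynomials therefore have degree at most $2|H|+r/m=O(g^6)$.

If $h=0$, both polynomials vanish. If $h\notin H$, the strings are not adjacent and $e_a(a')>0$. If $h=\eta\in H\setminus\{0\}$, then $e_a(a')=0$ exactly when the first differing segment is $j(\eta)$, that is, when the strings are adjacent. In that case $c_a(a')=[a'<a]$. □

### 3.4 The lower bound

Let $\kappa=O(g^6)$ be an integer exceeding the degrees in Lemma 6.

**Lemma 7.** *There are a script of length at most $2^{g^8+O(g^7\log g)}$ with $N\ge2^{g^8}$ probes, and a face $Z'$, such that the following hold.*

1. *Every run in $Z'$ determines a string $a\in\{0,1\}^r$ and takes exactly one probe. Every combination occurs.*
2. *The state just before the probe taken is $V(a)$, where $V$ is integer-valued, linear in the bits, and strictly increasing.*
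3. *Every polynomial in $a$ of degree at most $\kappa$ is admissible on $Z'$.*

*Proof.* Cut $a$ into $n=(k-1)g$ words of $g^7$ bits. Read them as numbers $a_1,\dots,a_n\in\{0,\dots,D-1\}$, where $D=2^{g^7}$. Let $J=2^{O(g^6\log g)}$ be the number of sets $I$ of at most $\kappa$ bit positions, and put $N=(JD)^g$.

Let $\mathbf e_1,\dots,\mathbf e_n$ list the multiples $(JD)^{g-1},\dots,JD,1$ of the first unit vector of $\mathbb Z^{k-1}$, then the same multiples of the second unit vector, and so on. An integer combination of these vectors with coefficients smaller than $JD$ in absolute value vanishes only if all coefficients do.

We build a layered graph from four parts.

- The first $n$ layers choose $a_1,\dots,a_n$. The choice $a_j$ has label $Ja_j\mathbf e_j$.
- The marked layer follows, with label zero.
- For each set $I$, a group of $n$ layers chooses words $a^I_1,\dots,a^I_n$, with labels $-a_j^I\mathbf e_j$. A vertex consists of the word and one extra bit. The edges force this bit to be the product of those bits chosen so far in the group whose positions lie in $I$.
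- The last layer has label zero.

Here $W=2D$ and $L=O(gJ)$. Lemma 5 gives a script of the stated length and a face $Z$.

A path is balanced exactly when $\sum_Ia^I_j=Ja_j$ for every $j$. On $Z$ we therefore have
$$\sum_j\Bigl(\sum_I(a_j^I)^2-Ja_j^2\Bigr)=\sum_j\sum_I(a_j^I-a_j)^2\ge0 .$$
The left side is a linear combination of vertex indicators. By (∗), the runs in which every copy $a^I$ equals $a$ form a face $Z'$. This gives property 1.

Property 2 holds with $V(a)=J\,\mathrm{val}(\sum_ja_j\mathbf e_j)$. Indeed, the map $a\mapsto\sum_ja_j\mathbf e_j$ preserves the lexicographic order, and its coordinates lie in $\{0,\dots,N-1\}$, where $N<M$.

Finally, on $Z'$ the last extra bit of group $I$ is the monomial of $a$ indexed by $I$. It is a sum of vertex indicators, which proves property 3. □

We can now prove the main result.

**Theorem 2.** *Fix $k\ge3$. For every sufficiently large $T$, there is a market with horizon $T$ and $k$ negative levels of change whose formulations all have size at least*
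$$T^k\cdot2^{-O((\log T)^{7/8}\log\log T)}=T^{k-o(1)} .$$

*Proof.* Choose $g$ as large as possible so that the length bound of Lemma 7 is below $T$. Then $\log_2T=g^8+O(g^7\log g)$. For each string $a$ and each probe $t$, fix a corresponding run $z^{a,t}\in Z'$.

Put $\theta_a=V(a)-1$. Then $a'<a$ holds exactly when $V(a')\le\theta_a$. By Lemma 6, for large $K$ the polynomial
$$F_a(a')=(\theta_a-V(a'))\,c_a(a')+Ke_a(a')$$
satisfies
$$F_a(a')\ge(\theta_a-V(a'))^+, \tag{3}$$
with equality on the closed neighborhood of $a$ in $\Gamma$. Its degree is at most $\kappa$.

For a run $z\in Z'$ with string $a'$, define
$$f_{a,t}(z)=F_a(a')+z_t(x_t-\theta_a).$$
By Lemma 7 this function is admissible on $Z'$. If the run takes probe $t'$, its value is
$$F_a(a')+[t=t']\,(V(a')-\theta_a).$$
By (3), the value is non-negative, and it equals $1$ when $(a',t')=(a,t)$. It vanishes in each of the following cases:

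- $a'=a$ and $t'\ne t$;
- $a'$ is adjacent to $a$, $a'>a$ and $t'\ne t$;
- $a'$ is adjacent to $a$, $a'<a$ and $t'=t$.

So two distinct pairs conflict whenever their strings are equal or adjacent. The strings of a conflict-free set are therefore distinct and independent in $\Gamma$. Lemma 3 applies with
$$n=2^rN\ge2^{kg^8},\qquad\omega=2^{O(g^6\log g)} .$$
It gives size at least $2^{kg^8-O(g^6\log g)}-kT-1$, which is the claimed bound. □

A *fixed $(\max,+)$ recursion* for a market is a circuit that computes $\mathrm{OPT}(p)$ for all tables $p$. Its inputs are arbitrary affine functions of $p$. Each operation takes the maximum or the sum of two earlier values, or multiplies one by a non-negative constant. Both the pseudo-polynomial recursion and the longest path computation of [7] are of this kind.

**Corollary 1.** *For every fixed $k\ge2$, there are markets with $k$ negative levels for which every fixed $(\max,+)$ recursion needs $T^{k-o(1)}$ operations.*

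*Proof.* Introduce a variable for each operation. Require it to be at least both of its arguments, their sum, or the given multiple, as appropriate. By monotonicity, the minimum of the output variable is $\mathrm{OPT}(p)$.

In this linear program, $p$ appears only on the right-hand side, and does so affinely. Its dual is therefore a formulation, with at most two sign constraints per operation. Now apply Theorems 1 and 2. □

## 4 W[1]-hardness

The construction also gives a conditional bound for arbitrary algorithms. We use the theorem of Jansen, Kratsch, Marx and Schlotter [9] that bin packing, with all numbers written in unary, is W[1]-hard when parameterized by the number of bins.

**Theorem 3.** *The deterministic additive pricing problem is W[1]-hard with parameter $k$, even if all levels of change are negative.*

*Proof.* Take an instance with $b\ge2$ bins of capacity $N$. We may assume that every item fits in a bin and that the total size is at most $bN$. Add items of size one until the total size is exactly $bN$, and set $k=b+1$.

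For each item of size $s$, create a layer with $b$ vertices, labeled by $s$ times the $b$ unit vectors. Add a marked last layer with label $(-N,\dots,-N)$, and join consecutive layers completely. Balanced paths correspond to packings.

Lemma 5 gives an admissible function $f$, non-negative on runs, whose zero set is non-empty exactly when a packing exists. Scale $f$ to have integer coefficients, and apply Lemma 1 with $E>2c_f$. Since $z=0$ is a run, the integer $\min f$ can be recovered by rounding from $\mathrm{OPT}(p)$, $R_p(0)$ and $f(0)$.

It remains to check the running time. The script has polynomial length, and its moves have $O(k\log M)$ bits. Observation (∗) is applied a constant number of times. In each application, once the function defining the face has integer coefficients, $K$ need only exceed the absolute value of the other function. Such a bound can be computed from the coefficients. The constants $\Lambda$, $w_{i,t}$, $c_f$ and $E$ of Lemma 1 are obtained in the same way. So all numbers have polynomial length, and the reduction takes polynomial time. □
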